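# OPTIMAL TWO-SIDED PARTITIONS OF DISTRIBUTIONS AND CONNECTIONS TO CONCORDANCE ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-sided selective assembly, two populations are each sorted into at most $M$ bins, and units from corresponding bins are paired at random. The same problem arises as low-rank optimal transport on the line. The bins are customarily taken to be intervals. This article compares that choice with all other sorting rules, including rules that are randomized or differ between the populations. For two populations with the same distribution, intervals are shown to be optimal under every symmetric convex loss. The proof gives a concordance ordering that does not depend on the distribution or the loss. For two arbitrary continuous distributions, intervals are optimal if the second derivative of the loss is positive and has cross ratios at most 4. The constant is sharp: under asymmetric quadratic loss, intervals are always optimal if and only if the two weights differ by a factor of at most 4. For log-concave densities the optimum over all rules is unique, either for a common density under a symmetric convex loss that vanishes only at zero, or for two different densities under squared loss. A counter-example shows that in general intervals can be worse than other rules by an arbitrarily large factor.

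**Key words and phrases:** Concordance ordering, isotonic regression, log-concavity, low-rank optimal transport, principal points, selective assembly.

## 1. Two-Sided Partitioning

Two distributions have to be partitioned together whenever units from two populations are paired on the basis of a coarse classification. Some examples are given in Section 2. To formulate the problem, let $X$ and $Y$ have continuous CDFs $F$ and $H$, and call $U=F(X)$ and $V=H(Y)$ their ranks. Let $L\ge 0$ be a convex loss with $L(0)=0$. We assume throughout that $\mathrm{E}L(X-Y)$ is finite when $X$ and $Y$ are independent.

A *scheme* with at most $M$ bins consists of measurable functions $\sigma_m,\tau_m:[0,1]\to[0,1]$, $m=1,\dots,M$, such that

$$\sum_m\sigma_m=\sum_m\tau_m=1,\qquad \int_0^1\sigma_m=\int_0^1\tau_m=p_m .$$

An $X$ unit of rank $u$ goes to bin $m$ with probability $\sigma_m(u)$, and a $Y$ unit of rank $v$ goes there with probability $\tau_m(v)$. Empty bins are discarded, and schemes that differ only in their labels or on null sets are identified. Pairing is random within bins, so the ranks of a pair have joint density $\sum_m\sigma_m(u)\tau_m(v)/p_m$. The problem is to minimize

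$$\mathrm{E}L(X-Y)=\sum_m\frac1{p_m}\int_0^1\!\!\int_0^1L\big(F^{-1}(u)-H^{-1}(v)\big)\,\sigma_m(u)\tau_m(v)\,du\,dv. \tag{1}$$

An *interval scheme* is given by cuts $0=u_0\le u_1\le\dots\le u_M=1$, with $\sigma_m$ and $\tau_m$ both equal to the indicator of the cell $(u_{m-1},u_m]$. We write $\mathbf u=(u_1,\dots,u_{M-1})$ and denote its expected loss by $D(\mathbf u)$.

In the one-sided problem of Mease and Nair (2006), each bin of $X$ is matched with a constant. Constants are ordered, and so it is immediate that the bins can be taken to be intervals. Those authors proved uniqueness for log-concave densities and convex losses, and noted that the two-sided problem is more complex. One source of difficulty is that each bin is now matched with a distribution, and these distributions need not be stochastically ordered. In fact, the best bins need not be intervals.

This article gives conditions under which they are.

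* If $F=H$ and $L$ is symmetric, an interval scheme minimizes (1) over all schemes, with no condition on the shape of $F$ (Proposition 2). This follows from a concordance ordering established in Section 3.
* For arbitrary continuous $F$ and $H$, the same is true if $L''$ is positive and has cross ratios at most 4 (Proposition 3). The constant cannot be increased (Proposition 5).
* For log-concave densities, the minimizer over all schemes is unique in the three cases listed in Proposition 4. These include two different densities under squared loss.

Section 6 shows that neither hypothesis of Proposition 2 can be dropped.

## 2. Some Applications

### A. Selective assembly in manufacturing

Here $X$ and $Y$ are the dimensions of two mating components, with the target clearance absorbed into $Y$. Mease, Nair and Sudjianto (2004) and Matsuura (2011) study the choice of the cuts in an interval scheme. Our results determine, under the conditions above, that no other use of the same number of bins can improve on the best cuts.

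### B. Low-rank optimal transport and coarse matching

With no limit on the number of bins, pairing equal ranks minimizes $\mathrm{E}L(X-Y)$ for every convex $L$ (Cambanis, Simons and Stout (1976)). Low-rank optimal transport restricts the joint distribution to mixtures of at most $M$ product distributions (Forrow et al. (2019), Scetbon, Cuturi and Peyré (2021)). These mixtures are exactly the joint distributions produced by our schemes. Propositions 2 and 3 are therefore rank-constrained versions of the classical result, and they reduce the problem to one in $M-1$ real variables. In economics, the pairing of two populations through a few classes is known as coarse matching (McAfee (2002)).

### C. Principal points

A set of $M$ principal points of a random vector $\mathbf X$ minimizes $\mathrm{E}\min_m\|\mathbf X-\mathbf d_m\|^2$. Mease and Nair (2006) remark on the lack of uniqueness conditions in more than one dimension. In Section 5 we obtain uniqueness of the principal points, in any dimension, for comonotone vectors with log-concave marginal densities.

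## 3. Concordance Ordering of Schemes

This section involves only the ranks. For a scheme and $0\le s\le t\le1$, define

$$K(s,t)=\tfrac12\{P(U\le s,\,V>t)+P(V\le s,\,U>t)\}.$$

For an interval scheme this function is

$$G_{\mathbf u}(s,t)=\sum_{m}\frac{(s-u_{m-1})^+(u_m-t)^+}{u_m-u_{m-1}},$$

where $0/0=0$. It is continuous in $(\mathbf u,s,t)$.

**Proposition 1.** *For every scheme with at most $M$ bins, there is a probability distribution $\rho$ on the interval schemes with at most $M$ bins such that*

$$\int G_{\mathbf u}(s,t)\,\rho(d\mathbf u)\le K(s,t)\qquad\text{for all }0\le s\le t\le 1. \tag{2}$$

Since the marginals are uniform, (2) says that the joint CDF of the mixture is everywhere at least the average of the joint CDFs of $(U,V)$ and $(V,U)$. This is the *concordance ordering*.

The proof needs a lemma about a single bin. Fix $0<s\le t<1$ and put $d=t-s$. Divide $[0,s]$ into finitely many intervals $I_1,I_2,\dots$, numbered leftwards from $s$, with lengths $\alpha_i>0$. Divide $[t,1]$ into finitely many intervals $J_1,J_2,\dots$, numbered rightwards from $t$, with lengths $\beta_j>0$. Let $A_i=\alpha_1+\dots+\alpha_i$ and $B_j=\beta_1+\dots+\beta_j$, with $A_0=B_0=0$. Define

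$$g(A,B)=\frac{AB}{A+B+d},$$

$$w_{ij}=g(A_i,B_j)-g(A_{i-1},B_j)-g(A_i,B_{j-1})+g(A_{i-1},B_{j-1}).$$

The mixed partial derivative of $g$ is $\{AB+(A+d)(B+d)\}/(A+B+d)^3$, so $w_{ij}\ge0$. Taking mixed differences in the identity $AB=(A+B+d)\,g(A,B)$ gives

$$\alpha_i\beta_j=(A_i+B_j+d)\,w_{ij}+\alpha_i\sum_{k<i}w_{kj}+\beta_j\sum_{l<j}w_{il}. \tag{3}$$

We write $\langle\,\cdot\,\rangle_I$ for the average of a function over $I$.

**Lemma 1.** *Let $\sigma:[0,1]\to[0,1]$ have integral $p>0$, and let $S(u)=p^{-1}\int_0^u\sigma$. Then*

$$p\,S(s)\{1-S(t)\}=\sum_{i,j}w_{ij}Z_{ij},$$

*where the numbers $Z_{ij}$ are nonnegative and satisfy*

$$Z_{ij}\ge 1-\langle(1-\sigma)(1-S)\rangle_{I_i}-\langle(1-\sigma)S\rangle_{J_j}. \tag{4}$$

**Proof.** Put $x_i=\langle\sigma\rangle_{I_i}$ and $y_j=\langle\sigma\rangle_{J_j}$. Let $P_i=\sum_{k>i}\alpha_kx_k$ be the mass of $\sigma$ to the left of $I_i$, and $R_j=\sum_{l>j}\beta_ly_l$ its mass to the right of $J_j$. Multiply (3) by $x_iy_j$, sum over $i$ and $j$, and collect the coefficient of each $w_{ij}$. The result is

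$$p^2S(s)\{1-S(t)\}=\sum_{i,j}w_{ij}\big\{x_iy_j(A_i+B_j+d)+y_jP_i+x_iR_j\big\}.$$

Define $pZ_{ij}$ to be the expression in braces on the right, which is nonnegative.

Now fix $i,j$ and drop the subscripts. Let $C$ be the mass of $\sigma$ between $I$ and $J$. Then $p=P+\alpha x+C+\beta y+R$. Since $\sigma\le1$, we also have $\alpha+C+\beta\le A+B+d$. On $I$ we have $p(1-S)\ge C+\beta y+R$, and on $J$ we have $pS\ge P+\alpha x+C$. Hence $p$ times the right side of (4) is at most

$$\begin{aligned}
&p-(1-x)(C+\beta y+R)-(1-y)(P+\alpha x+C)\\
&\qquad=xy(\alpha+\beta)+(x+y-1)C+yP+xR\\
&\qquad\le xy(\alpha+\beta+C)+yP+xR\;\le\;pZ .
\end{aligned}$$

The first inequality uses $x+y-1\le xy$. ∎

**Proof of Proposition 1.** We may take $M$ to be the number of nonempty bins.

*Step 1: uncrossing the two sides of each bin.* Let $S_m$ and $T_m$ be the CDFs with densities $\sigma_m/p_m$ and $\tau_m/p_m$. Then

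$$K(s,t)=\tfrac12\sum_mp_m\big[S_m(s)\{1-T_m(t)\}+T_m(s)\{1-S_m(t)\}\big].$$

The functions $\max(S_m,T_m)$ and $\min(S_m,T_m)$ are again CDFs with Lipschitz constant $1/p_m$. List these $2M$ functions as $\tilde S_1,\dots,\tilde S_{2M}$. Let $\tilde p_k$ be the probability of the bin from which $\tilde S_k$ came, and put $\tilde\sigma_k=\tilde p_k\tilde S_k'$. Almost everywhere, $0\le\tilde\sigma_k\le1$ and $\sum_k\tilde\sigma_k=2$. The sum $S_m(s)T_m(t)+T_m(s)S_m(t)$ can only increase when the larger value at $s$ is paired with the larger value at $t$. Therefore

$$K(s,t)\ge\tfrac12\sum_{k=1}^{2M}\tilde p_k\tilde S_k(s)\{1-\tilde S_k(t)\}. \tag{5}$$

*Step 2: a counting function.* Define

$$n(u)=\tfrac12\sum_{k=1}^{2M}\{1-\tilde\sigma_k(u)\}\tilde S_k(u).$$

For an interval scheme, $n(u)$ is the number of cuts to the left of $u$. In general it need not be monotone. Since $\frac12\sum_k(1-\tilde\sigma_k)=M-1$, we have almost everywhere

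$$0\le n\le M-1,\qquad \tfrac12\sum_k(1-\tilde\sigma_k)(1-\tilde S_k)=M-1-n .$$

Apply Lemma 1 to each term of (5). The resulting coefficient of $w_{ij}$ is nonnegative, and by (4) it is at least $M-(M-1-\langle n\rangle_{I_i})-\langle n\rangle_{J_j}$. Thus, for any choice of the intervals $I_i$ and $J_j$,

$$K(s,t)\ge\sum_{i,j}w_{ij}\big(1+\langle n\rangle_{I_i}-\langle n\rangle_{J_j}\big)^+. \tag{6}$$

*Step 3: random cuts.* Put $\Phi(u)=\int_0^un$. Let $N$ be a power of 2, and let $\Phi_N$ be the greatest convex function on $[0,1]$ that is at most $\Phi$ at the grid points $0,1/N,\dots,1$. It is piecewise linear. Its knots, among which we count 0 and 1, are grid points at which $\Phi_N=\Phi$. Its slope $n_N$ is a nondecreasing step function whose values are averages of $n$, and so lie in $[0,M-1]$.

Draw $\xi$ uniformly from $(0,1)$ and assign rank $u$ to cell $1+\lfloor n_N(u)+\xi\rfloor$. This defines a random interval scheme with at most $M$ bins and with all its cuts at knots. Call its distribution $\rho_N$. Two ranks $u<v$ lie in the same cell with probability $(1+n_N(u)-n_N(v))^+$.

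Let $0<s\le t<1$ be grid points, and form the $I_i$ and $J_j$ by dividing $[0,s]$ and $[t,1]$ at the knots. We claim that

$$G_{\mathbf u}(s,t)=\sum_{i,j}w_{ij}\,\mathbf 1\{I_i\text{ and }J_j\text{ lie in the same cell}\}.$$

If there is a cut in $[s,t]$, both sides vanish. Otherwise the cell containing $[s,t]$ has endpoints $s-A_i$ and $t+B_j$ for some $i$ and $j$, and both sides equal $g(A_i,B_j)$. Taking expectations,

$$\int G_{\mathbf u}(s,t)\,\rho_N(d\mathbf u)=\sum_{i,j}w_{ij}\big(1+\langle n_N\rangle_{I_i}-\langle n_N\rangle_{J_j}\big)^+. \tag{7}$$

We have $\Phi_N=\Phi$ at the left endpoint of $I_i$ and $\Phi_N\le\Phi$ at its right endpoint, so $\langle n_N\rangle_{I_i}\le\langle n\rangle_{I_i}$. The right endpoint of $J_j$ is a knot, so in the same way $\langle n_N\rangle_{J_j}\ge\langle n\rangle_{J_j}$. Comparing (7) with (6) shows that $\rho_N$ satisfies (2) at these grid points.

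*Step 4: passing to the limit.* The set of cut vectors is compact, so a subsequence of the $\rho_N$ converges weakly to some $\rho$. This $\rho$ satisfies (2) for all dyadic $0<s\le t<1$, and hence everywhere by continuity. ∎

The two operations in Step 3 are classical. The passage from $n$ to $n_N$ is isotonic regression (Barlow et al. (1972)), and the choice of cuts is systematic sampling (Madow (1949)).

## 4. Optimality of Interval Schemes

We first consider components with a common distribution.

**Proposition 2.** *Suppose $F=H$ and $L$ is symmetric. Then, for every $M$, some interval scheme minimizes (1) over all schemes with at most $M$ bins. Moreover, the mixture $\rho$ in Proposition 1 does at least as well as the original scheme for all such $F$ and $L$ simultaneously.*

**Proof.** Let $\Lambda$ be the measure on $[0,\infty)$ for which $\Lambda[0,\delta]$ is the right derivative of $L$ at $\delta$. Then $L(z)=\int(|z|-\delta)^+\Lambda(d\delta)$. Also $(Y-X-\delta)^+=\int\mathbf 1\{X\le x,\,Y>x+\delta\}\,dx$. By Tonelli's theorem, every scheme satisfies

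$$\mathrm{E}L(X-Y)=2\iint K\big(F(x),F(x+\delta)\big)\,dx\,\Lambda(d\delta)=\int K\,d\omega, \tag{8}$$

where $\omega$ is the image of $2\,dx\,\Lambda(d\delta)$ under $(x,\delta)\mapsto(F(x),F(x+\delta))$. In particular $D(\mathbf u)=\int G_{\mathbf u}\,d\omega$. By Fatou's lemma $D$ is lower semicontinuous, so it attains its minimum. Integrating (2) with respect to $\omega$ gives $\min D\le\int D\,d\rho\le\mathrm{E}L(X-Y)$. ∎

For different distributions we need a condition on the loss. Suppose $L'$ is locally absolutely continuous, and that $L''$ has an everywhere positive version $h$ satisfying

$$h(x-y)\,h(x'-y')\le4\,h(x-y')\,h(x'-y)\qquad\text{for all }x,x',y,y'. \tag{9}$$

This holds whenever $ce^{\lambda z}\le h(z)\le2ce^{\lambda z}$ for some $c>0$ and real $\lambda$. It covers squared loss, the LINEX loss $e^{\lambda z}-\lambda z-1$, and a range of asymmetric quadratic losses described in Section 6.

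**Proposition 3.** *Suppose (9) holds, and let $F$ and $H$ be any continuous CDFs. Every scheme that is not an interval scheme has strictly larger expected loss than some interval scheme with the same bin probabilities, taken in a suitable order.*

**Proof.** Fix the positive probabilities $p_m$. The schemes with these probabilities form a weak* sequentially compact set. The loss (1) is continuous along weak* convergent sequences: this is clear when the kernel $L(F^{-1}(u)-H^{-1}(v))$ is replaced by the indicator of a rectangle, and follows in general by $L^1$ approximation. So a minimizer exists, and it suffices to show that every minimizer is an interval scheme.

Consider two bins of a minimizer, labelled 1 and 2. Let $X_1,X_2,Y_1,Y_2$ be independent draws from them, and put $e_{jk}=\mathrm{E}L(X_j-Y_k)$. Their contribution to (1) is

$$p_1e_{11}+p_2e_{22}=\frac{\sum_{j,k}p_jp_ke_{jk}}{p_1+p_2}-\frac{p_1p_2}{p_1+p_2}\,(e_{12}+e_{21}-e_{11}-e_{22}).$$

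The first term on the right depends only on the pooled contents of the two bins. Define

$$\phi(x)=P(X_1\le x)-P(X_2\le x),\qquad\psi(y)=P(Y_1\le y)-P(Y_2\le y).$$

Then

$$e_{12}+e_{21}-e_{11}-e_{22}=\mathrm{E}\int_{X_1}^{X_2}\!\!\int_{Y_1}^{Y_2}h(x-y)\,dy\,dx=\Gamma(\phi,\psi),$$

where $\Gamma(\phi,\psi)=\iint\phi(x)\psi(y)h(x-y)\,dx\,dy$. The integrals converge absolutely because the four $e_{jk}$ are finite and $h>0$.

Split $\phi$ and $\psi$ into positive and negative parts, and write $\Gamma_{+-}=\Gamma(\phi^+,\psi^-)$ and so on. Integrating (9) gives $\Gamma_{++}\Gamma_{--}\le4\Gamma_{+-}\Gamma_{-+}$. Hence

$$\Gamma_{+-}+\Gamma_{-+}\ge2\sqrt{\Gamma_{+-}\Gamma_{-+}}\ge\sqrt{\Gamma_{++}\Gamma_{--}}\ge\min(\Gamma_{++},\Gamma_{--}),$$

and so $\Gamma(\phi,\psi)\le\max(\Gamma_{++},\Gamma_{--})$. After exchanging the labels if necessary, $\Gamma(\phi,\psi)\le\Gamma(\phi^+,\psi^+)$.

Now pool the two bins and, on each side, give the lowest mass $p_1$ to bin 1 and the rest to bin 2. The new functions $\phi^*$ and $\psi^*$ satisfy $\phi^*\ge\phi^+$ and $\psi^*\ge\psi^+$, and each attains the value 1. Optimality gives

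$$\Gamma(\phi^*,\psi^*)\le\Gamma(\phi,\psi)\le\Gamma(\phi^+,\psi^+).$$

Since $h>0$ and the other functions are continuous, this forces $\phi^+=\phi^*$ and $\psi^+=\psi^*$. Thus $\phi$ and $\psi$ attain the value 1, so bin 1 lies entirely below bin 2 on both sides. Every pair of bins is ordered in this way, and the minimizer is an interval scheme. ∎

There is a long history of results of this kind for a single population. Fisher (1958) used the contiguity of least squares groups on the line, and Boros and Hwang (1996) studied costs for which optimal groups are nested. Scetbon and Cuturi (2022) related low-rank transport of a distribution to itself to $k$-means clustering, and Schmidt, Halmos and Raphael (2026) use clustering to approximate low-rank transport in general spaces. Under squared loss, Proposition 3 is an elementary rearrangement argument, since a bin matters only through its two means. The cross ratio in (9) is familiar from the theory of positive kernels (Birkhoff (1957)).

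Proposition 2 covers losses such as $z^4$, for which a bin cannot be summarized by its means. It also cannot be proved by reapplying a two-bin version of itself, because the pooled $X$ and $Y$ contents of two bins generally have different distributions. This is why the function $n$ is built from all the bins at once.

## 5. Uniqueness of Optimal Schemes

We now assume that $F$ and $H$ have log-concave densities. This is the likelihood ratio condition used by Mease and Nair (2006).

**Lemma 2.** *Suppose $F$ and $H$ have log-concave densities, and either*

*(I) $F=H$ and $L(z)>0$ for $z\ne0$, or*

*(II) $L(z)=z^2$.*

*Then $D$ is strictly convex on $\{0<u_1<\dots<u_{M-1}<1\}$. It has exactly one minimizer among all cut vectors, and this minimizer has $M$ nonempty cells.*

**Proof.** Let $f$ be the density of $F$ and put $q(u)=1/f(F^{-1}(u))$. The function $q$ is positive and continuous on $(0,1)$. The right derivative of $1/q$ at $u$ is that of $\log f$ at $F^{-1}(u)$, so $1/q$ is concave.

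Fix $0<z<z'<1$. For a cell $(a,a+p]$ we can write

$$F^{-1}(a+pz')-F^{-1}(a+pz)=\frac{p}{\eta_F},\qquad \eta_F=\Big\{\int_z^{z'}q(a+pv)\,dv\Big\}^{-1}.$$

By the Cauchy–Schwarz inequality, $\eta_F$ is the minimum of $\int_z^{z'}k(v)^2/q(a+pv)\,dv$ over functions $k$ with integral 1. It is therefore concave in $(a,p)$. Define $\eta_H$ in the same way.

In case (I), let $\eta=\eta_F$ and $\Psi(\eta)=L(1/\eta)+L(-1/\eta)$. In case (II), let $\eta=(\eta_F,\eta_H)$ and $\Psi(\eta)=2/(\eta_F\eta_H)$. Writing $\eta_m$ for the value of $\eta$ in cell $m$, we have

$$D(\mathbf u)=D_0+\sum_m\iint_{0<z<z'<1}p_m\Psi(\eta_m/p_m)\,dz\,dz'. \tag{10}$$

In case (I) this is (1), with $D_0=0$. In case (II), $D_0=\int_0^1(F^{-1}-H^{-1})^2$, and (10) expresses the fact that random pairing within a cell adds twice the covariance of $F^{-1}$ and $H^{-1}$ over that cell.

In both cases $\Psi$ is strictly convex and decreasing in each argument. Take two cut vectors $\mathbf u$ and $\mathbf u'$, and use bars for quantities at their midpoint. For each cell,

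$$\bar p\,\Psi\Big(\frac{\bar\eta}{\bar p}\Big)\le\bar p\,\Psi\Big(\frac{\eta+\eta'}{p+p'}\Big)\le\frac p2\,\Psi\Big(\frac\eta p\Big)+\frac{p'}2\,\Psi\Big(\frac{\eta'}{p'}\Big).$$

The second inequality is strict unless $\eta/p=\eta'/p'$. The same argument applies to any convex combination, so $D$ is convex.

Suppose equality holds for $D$ at the midpoint. By continuity, $\eta_m/p_m=\eta'_m/p'_m$ for all $m$, $z$ and $z'$. Taking reciprocals and differentiating in $z'$ gives

$$p_m\,q(u_{m-1}+p_mv)=p'_m\,q(u'_{m-1}+p'_mv),\qquad0<v<1 .$$

Let $v\to1$ in cell $m$ and $v\to0$ in cell $m+1$. This shows that $p_m/p'_m=q(u'_m)/q(u_m)=p_{m+1}/p'_{m+1}$. Both sets of probabilities sum to 1, so $\mathbf u=\mathbf u'$. Hence $D$ is strictly convex.

It remains to show that the minimum is attained, and only at interior points. In both cases $D(\mathbf u)=D_0+\int G_{\mathbf u}\,d\omega$ for a measure $\omega$ whose support contains every point $(r,r)$ with $0<r<1$. In case (I), use (8) with the loss $\{L(z)+L(-z)\}/2$, which gives the same $D$, and note that $\Lambda[0,\epsilon]>0$ for all $\epsilon>0$. In case (II), Hoeffding's covariance identity shows that $\omega$ can be taken to be the image of $2\,dx\,dy$ under

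$$(x,y)\mapsto\big(\min\{F(x),H(y)\},\ \max\{F(x),H(y)\}\big).$$

Thus $D$ is lower semicontinuous and attains its minimum. Inserting a new cut at $r$ does not increase $G_{\mathbf u}$ anywhere, and strictly decreases it near $(r,r)$. So a minimizer has no empty cell. ∎

**Proposition 4.** *Suppose $F$ and $H$ have log-concave densities and one of the following holds:*

*(a) $F=H$, and $L$ is symmetric and vanishes only at 0;*

*(b) $F=H$, and $L$ satisfies (9);*

*(c) $L(z)=z^2$.*

*Then exactly one scheme with at most $M$ bins minimizes (1). It is an interval scheme with $M$ nonempty cells, and $D$ has no other local minimum among such schemes.*

**Proof.** Let $\mathbf u^*$ be the minimizer in Lemma 2. The statement about local minima follows from strict convexity. In cases (b) and (c), the rest follows from Proposition 3.

In case (a), $\mathbf u^*$ is optimal by Proposition 2. Take any optimal scheme, and let $\rho$ be given by Proposition 1. Then $\int D\,d\rho\le D(\mathbf u^*)$, so $\rho$ is concentrated at $\mathbf u^*$. Thus $K\ge G_{\mathbf u^*}$, and by (8) the two functions have the same finite integral with respect to $\omega$. Being continuous, they agree on the support of $\omega$. In particular $K(r,r)=0$ at each cut $r$ of $\mathbf u^*$.

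For every bin this gives $S_m(r)\{1-T_m(r)\}=T_m(r)\{1-S_m(r)\}=0$, and hence $S_m(r)=T_m(r)\in\{0,1\}$. So both sides of each bin lie in a single cell of $\mathbf u^*$. There are $M$ cells and at most $M$ bins, and the scheme is therefore $\mathbf u^*$. ∎

In case (c) the optimum can be described by equations. Let $x_m=F^{-1}(u_m)$ and $y_m=H^{-1}(u_m)$, and let $\mu_m$ and $\nu_m$ be the means of $X$ and $Y$ in cell $m$. Differentiating $D=\mathrm{E}X^2+\mathrm{E}Y^2-2\sum_mp_m\mu_m\nu_m$ gives the stationarity conditions

$$(x_m-\mu_m)(y_m-\nu_m)=(\mu_{m+1}-x_m)(\nu_{m+1}-y_m),\qquad m=1,\dots,M-1. \tag{11}$$

For any two log-concave densities, (11) has exactly one solution with nonempty cells, and that solution is optimal among all schemes.

Because $\rho$ does not depend on $F$, the argument also applies to several coordinates at once.

**Corollary.** *Let $\mathbf X=(F_1^{-1}(U),\dots,F_k^{-1}(U))$, where $U$ is uniform on $(0,1)$ and each $F_i$ has a log-concave density. Then $\mathbf X$ has exactly one set of $M$ principal points for every $M$.*

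**Proof.** Assigning $\mathbf X$ to the nearest of $M$ given points partitions the values of $U$, and so defines a scheme with $\sigma_m=\tau_m$. The mean squared distance to the nearest point is at least the total within-bin variance, with equality only if each nonempty bin is represented by its mean.

The within-bin variance is half the sum, over the $k$ coordinates, of (1) with $F=H=F_i$ and squared loss. It thus has the form $\int K\,d\omega$, with the diagonal in the support of $\omega$. On interval schemes with $M$ nonempty cells it is strictly convex, by Lemma 2. The last paragraph of the proof of Lemma 2 and the proof of Proposition 4(a) now show that it has a unique minimizing scheme. The $M$ cell means of that scheme attain the lower bound, and no other set of points does. ∎

The corollary concerns the global minimum and does not exclude other sets of self-consistent points.

Uniqueness in the one-sided problem is treated by Trushkin (1982) and Mease and Nair (2006). Within the class of interval schemes and for $F=H$, the two-sided problem was treated by Mease, Nair and Sudjianto (2004) for squared loss and by Matsuura (2011) for convex losses. Convexity in the probability scale appears in Nistor and Popescu (2026) for one distribution, one cut and squared loss. Proposition 4 adds uniqueness over all schemes and, under squared loss, allows two different densities.

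Case (c) does not extend to all symmetric convex losses. Let $X$ be uniform on $(-1,1)$, let $Y=\epsilon Z$ with $Z$ standard normal, and take $L(z)=z^4$ and $M=2$. Put the cut at $X=x$, and let $\zeta(x)$ be the standard normal density at its $(1+x)/2$ quantile. Then, uniformly in $x$,

$$D=\mathrm{E}X^4-2\epsilon(1+x^2)\zeta(x)+O(\epsilon^2).$$

Since $\zeta(x)=\zeta(0)\{1-\pi x^2/4+O(x^4)\}$ and $\pi/4<1$, the cut $x=0$ is not optimal for small $\epsilon$. By symmetry there are at least two best interval schemes.

## 6. Comparisons of Interval Schemes to Other Sorting Rules

This section gives two examples, both with $M=2$, in which every interval scheme is inferior to another rule. They are described with discrete distributions, and interval schemes are allowed to split atoms. Adding a small multiple of $u$ to both quantile functions makes the distributions continuous and changes (1) by an amount that is uniformly small over all schemes. The conclusions therefore hold for continuous distributions too.

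First let $X$ and $Y$ both take the values $-3,-1,0,1,3$ with probabilities $\epsilon,\ \frac18,\ \frac34-2\epsilon,\ \frac18,\ \epsilon$, where $\epsilon<1/8$. Let $L(z)=(-z-2)^+$. Put $X\in\{-3,1\}$ and $Y\in\{-1,3\}$ in one bin, and everything else in the other. The only pair with positive loss is $(-3,3)$, so the expected loss is

$$\frac{4\epsilon^2}{\epsilon+1/8}\le32\epsilon^2.$$

In an interval scheme with $u_1\ge1/2$, a unit with $X=-3$ is paired with $Y\ge0$ with probability at least $1/2$. The expected loss is then at least $\epsilon/2$, and the case $u_1\le1/2$ is symmetric. As $\epsilon\to0$, interval schemes are worse by an unbounded factor. The better rule succeeds because one bin accommodates both the very small $X$ units and the very large $Y$ units.

So the symmetry of $L$ cannot be dropped from Proposition 2. Neither can the assumption $F=H$. We have $|z+2|=2L(z)+z+2$, and $\mathrm{E}(X-Y)$ is the same for all schemes. The same rule therefore beats every interval scheme for the components $X+2$ and $Y$ under absolute error loss.

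The second example concerns the asymmetric quadratic loss

$$L_\kappa(z)=\begin{cases}\kappa z^2/2,&z<0,\\ z^2/2,&z\ge0,\end{cases}\qquad\kappa\ge1 .$$

**Proposition 5.** *Under $L_\kappa$, interval schemes are optimal for every $M$ and every pair of continuous distributions with finite variances if and only if $\kappa\le4$. In particular, the constant in (9) cannot be increased.*

**Proof.** Take $h(z)=\kappa$ for $z<0$ and $h(z)=1$ for $z\ge0$. The two arguments on the left of (9) have the same sum as the two on the right. If both on the left are negative, then so is at least one on the right. Thus (9) holds with $\kappa$ in place of 4, and Proposition 3 applies when $\kappa\le4$.

Now let $\kappa>4$. For $b>1$, put $c=b\sqrt\kappa$. Let $X$ equal $-b$ with probability $\epsilon$, equal 1 with probability $c\epsilon$, and equal 0 otherwise. Let $Y$ have the distribution of $-X$. Write

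$$L_\kappa(x-y)=L_\kappa(x)+L_\kappa(-y)-\gamma(x,y),$$

so that minimizing (1) amounts to maximizing $\mathrm{E}\gamma(X,Y)$. The function $\gamma$ vanishes if $x=0$ or $y=0$. Its other values are

$$\gamma(-b,-1)=\gamma(1,b)=\gamma_0\equiv\kappa b-\frac{\kappa-1}2,\qquad\gamma(-b,b)=-c^2,\qquad\gamma(1,-1)=-1 .$$

Placing all the nonzero values in one bin and the zeros in the other gives

$$\mathrm{E}\gamma=\frac{2c(\gamma_0-c)}{1+c}\,\epsilon. \tag{12}$$

In an interval scheme with $u_1\le1/2$ and $\epsilon$ small, the pair $(-b,-1)$ has probability at most $\epsilon$, and the pair $(1,b)$ has probability at most $2c\epsilon^2$. The roles are reversed if $u_1\ge1/2$. So every interval scheme satisfies

$$\mathrm{E}\gamma\le\gamma_0\epsilon(1+2c\epsilon). \tag{13}$$

As $b\to\infty$, the ratio of (12) to $\gamma_0\epsilon$ tends to $2(1-\kappa^{-1/2})$, which exceeds 1. Choosing $b$ large and then $\epsilon$ small makes (12) strictly larger than the bound in (13). ∎

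The distributions in these two examples are far from log-concave. Whether interval schemes are optimal for all pairs of log-concave densities under every convex loss is not settled here.
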